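\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\AGM}{\operatorname{AGM}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\sig}[1]{\langle #1\rangle}
\newcommand{\PosSLP}{\textup{\textsc{PosSLP}}}
\newcommand{\SoftRank}{\textup{\textsc{SoftRank}}}
\newcommand{\B}{\mathcal{B}}

\title{The Limit of Soft Actor-Critic Is PosSLP-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Soft actor-critic and soft Q-learning share a limit. We determine how hard this limit is to locate exactly: deciding which of two actions it prefers is polynomial-time equivalent to \PosSLP, the sign problem for arithmetic circuits. Hardness already holds for deterministic two-action MDPs with rewards $0$ and $1$, at any fixed discount and temperature. Soft policy iteration gives the matching upper bound, whereas soft Q-learning can prefer the wrong action for exponentially many iterations. The limit can also reverse its preference exponentially often as the temperature varies, and it is NP-hard to decide whether some temperature in a fixed interval favors a given action.
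\end{abstract}

\section{Preliminaries}
We work with a finite MDP $(\mathcal S,\mathcal A,P,r,\gamma)$, where $0<\gamma<1$, and a temperature $\eta>0$. The value $V^\pi$ of a policy is the expected discounted sum of $r+\eta\Delta$, with regularizer $\Delta(s)=-\sum_a\pi(a|s)\log\frac{\pi(a|s)}{\bar\pi(a|s)}$. The choice $\bar\pi\equiv1$ gives the entropy, and a positive prior $\bar\pi$ gives the negative KL divergence. In computational statements all data are rational, of total binary length $L$. We write $\|\cdot\|$ for the supremum norm.

For $v\in\mathbb R^{\mathcal S}$ put $Q_v=r+\gamma Pv$ and
\begin{equation}\label{eq:bellman}
(\B v)(s)=\eta\log\sum_a\bar\pi(a|s)e^{Q_v(s,a)/\eta},
\qquad
\pi_v(a|s)\propto\bar\pi(a|s)e^{Q_v(s,a)/\eta}.
\end{equation}
The operator $\B$ is a monotone $\gamma$-contraction. Let $V^\star$ be its fixed point and $\pi^\star=\pi_{V^\star}$. In exact tabular form, soft Q-learning (SQL) \cite{sql} iterates $v_{k+1}=\B v_k$. Soft actor-critic \cite{sac} becomes soft policy iteration (SPI), which iterates $\pi_{k+1}=\pi_{V^{\pi_k}}$. Ma \cite{ma} shows that both converge to $\pi^\star$, and views SPI as the easier way to get there.

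Without regularization, convergence in the limit can be improved to exact solution in polynomial time. Linear programming achieves this, and at a fixed discount so do value iteration \cite{tseng} and policy iteration \cite{ye}. We ask whether Ma's theorem admits the same improvement. SPI converges quadratically near its limit \cite{cen,li,liu}, but a rate alone does not say when the ranking of the actions is settled. Since $\pi^\star$ is usually irrational, we study the ranking itself:
\begin{center}
\SoftRank: given a regularized MDP, a state $s$ and actions $a,a'$, is $\pi^\star(a|s)>\pi^\star(a'|s)$?
\end{center}

The problem \PosSLP{} asks whether a circuit over $\{+,-,\times\}$ with input $1$ outputs a positive integer. It captures polynomial time with unit-cost exact arithmetic, it is at least as hard as comparing sums of square roots, and it lies in the counting hierarchy, hence in PSPACE \cite{abkm}. To our knowledge it is not known to be in NP.

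The closest work we know is by Chen and Han \cite{chenhan}, who obtain polynomial-time approximation and conditional decidability for entropy maximization in Markov models. For stochastic games with entropic risk, decidability was first shown under Schanuel's conjecture \cite{baier}, and then unconditionally through transcendence measures \cite{ghm}. We know of no earlier \PosSLP{} bound, lower or upper, for Equation~\ref{eq:bellman}.

\section{Complexity Analysis}
We first show that a regularized MDP can do arithmetic. We then show that arithmetic suffices to run SPI until every strict preference is settled, and combine the two directions.

\subsection{Computing with Regularization}\label{sec:gates}
Take $\bar\pi\equiv1$, and fix $\gamma$ and a compact interval $I\subset(0,\infty)$ of temperatures, possibly a single point. Implied constants in this subsection depend only on $\gamma$ and $I$. Call an MDP \emph{simple} if it is deterministic, has the two actions $1$ and $2$, and has rewards in $\{0,1\}$.

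Subtract $\eta\log2/(1-\gamma)$ from all values. A state whose actions have reward zero and lead to states of values $x$ and $y$ then has value
\begin{equation}\label{eq:circ}
x\circ y=\eta\log\frac{e^{\gamma x/\eta}+e^{\gamma y/\eta}}2=\frac\gamma2(x+y)+\psi(x-y).
\end{equation}
Here $\psi$ is smooth and even, and $\psi(u)=\kappa u^2+O(u^4)$ with $\kappa=\gamma^2/(8\eta)$. We build MDPs in layers, each state leading to the layer below. The \emph{spread} of a set of states is their largest value minus their smallest. Since $\circ$ is monotone and $x\circ x=\gamma x$, a layer built with $\circ$ has no larger spread than the layer below.

A \emph{wire} is a pair of states $X=(x^+,x^-)$, identified with their values. Its \emph{signal} is $\sig X=x^+-x^-$, and swapping the two states gives the wire $-X$. Define two gates,
\begin{align*}
X\oplus Y&=\bigl(x^+\circ y^+,\ x^-\circ y^-\bigr),\\
X\otimes Y&=\bigl((x^+\circ y^-)\circ(x^-\circ y^+),\ (x^+\circ y^+)\circ(x^-\circ y^-)\bigr).
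\end{align*}
The first uses two new states in one layer. The second uses six in two layers.

\begin{lemma}\label{lm:gates}
Let $K=\kappa\gamma(1-\gamma)$. There are $\rho_0,C>0$ such that, for $\eta\in I$ and states $x^\pm,y^\pm$ of spread $\rho\le\rho_0$,
\[
\Bigl|\sig{X\oplus Y}-\frac\gamma2\bigl(\sig X+\sig Y\bigr)\Bigr|\le C\rho\bigl(|\sig X|+|\sig Y|\bigr),
\qquad
\bigl|\sig{X\otimes Y}-K\sig X\sig Y\bigr|\le C\rho\,|\sig X\sig Y|.
\]
\end{lemma}

The proof is in Appendix~\ref{app:gates}. Both errors scale with the signals, even when these are far smaller than $\rho$. Multiplication needs regularization and discounting together: $K$ vanishes at $\gamma=1$, where deterministic soft Bellman equations are linear in $e^{V/\eta}$ \cite{todorov}.

\begin{lemma}\label{lm:small}
For each $m\ge1$ there is a layered simple MDP with $O(m)$ states whose top layer is a wire with signal $\varepsilon\in(0,\rho_0]$, where $\varepsilon=O(2^{-2^m})$ for all $\eta\in I$.
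\end{lemma}
\begin{proof}
The bottom layer consists of two absorbing states with rewards $1$ and $0$, so its signal is $1/(1-\gamma)$. The map $X\mapsto X\oplus X$ multiplies the signal by $\gamma$. Apply it a constant number of times, until the signal is at most $\min\{\rho_0,K/(2C),1/(4K)\}$ for all $\eta\in I$. Then apply $X\mapsto X\otimes X$ exactly $m$ times. By Lemma~\ref{lm:gates}, each application turns a signal $\varepsilon$ into a signal $\varepsilon'$ with $0<2K\varepsilon'\le(2K\varepsilon)^2$.
\end{proof}

A \emph{program} of width $W$ and depth $d\ge1$ is a sequence of lists $g^0,\dots,g^d$, each of at most $W$ polynomials in $z$. It starts with $g^0=(0,1,z)$, and each entry of $g^{i+1}$ has the form $g_1g_2\pm g_3g_4$ with all $g_j$ taken from $g^i$. It \emph{computes} the entries of $g^d$. Copies, sums, differences and products all have this form, so a circuit with $n$ gates gives a program of width $n+3$ and depth $n$.

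We now simulate programs. Encoding numbers as differences of monotone quantities follows \cite{ey}. Extracting arithmetic from Taylor expansions at a tiny scale appears in \cite{ms}.

\begin{proposition}\label{prop:sim}
Let $z_\eta=1/(1+e^{-1/\eta})$. From a program computing $f$, one can build in polynomial time a simple MDP with $O(Wd)$ states and a state $s$ such that
\[
\operatorname{sign}\bigl(\pi^\star(1|s)-\pi^\star(2|s)\bigr)=\operatorname{sign}f(z_\eta)
\quad\text{for every $\eta\in I$ with $|f(z_\eta)|\ge1$.}
\]
\end{proposition}
\begin{proof}
Take the wire $(x^+,x^-)$ of Lemma~\ref{lm:small}, with signal $\varepsilon$ and with $m$ chosen below. Add three states $u_0,u_1,u_z$, at which action $1$ has reward $1$ and action $2$ has reward $0$. Their successors under actions $(1,2)$ are $(x^-,x^-)$, $(x^+,x^+)$ and $(x^+,x^-)$, respectively. Then $u_0\le u_z\le u_1$ and
\[
u_1-u_0=\gamma\varepsilon,
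\qquad
u_z-u_0=\eta\log\frac{e^{(1+\gamma\varepsilon)/\eta}+1}{e^{1/\eta}+1}=\gamma\varepsilon\bigl(z_\eta+O(\varepsilon)\bigr).
\]
Represent $g^0$ by the wires $(u_0,u_0)$, $(u_1,u_0)$ and $(u_z,u_0)$. If $X_j$ represents $g_j$, represent $g_1g_2\pm g_3g_4$ by $(X_1\otimes X_2)\oplus(\pm(X_3\otimes X_4))$. All these layers have spread at most $\varepsilon$.

Put $\lambda_0=\gamma\varepsilon$ and $\lambda_{i+1}=\gamma K\lambda_i^2/2$. These scales are positive and are used only in the analysis. Write $\tilde g$ for a signal at stage $i$ divided by $\lambda_i$. By Lemma~\ref{lm:gates}, the normalized signal at the next stage is
\[
\tilde g_1\tilde g_2\pm\tilde g_3\tilde g_4+O\bigl(\varepsilon\max_j\tilde g_j^2\bigr).
\]
The entries of $g^i(z_\eta)$ are bounded by $G_i=2^{2^i-1}$, because $G_{i+1}=2G_i^2$. Let $\delta_iG_i$ be the largest error $|\tilde g-g(z_\eta)|$ at stage $i$. We have $\delta_0=O(\varepsilon)$. While $\delta_i\le1$, each product $\tilde g_1\tilde g_2$ errs by at most $3\delta_iG_i^2$, so $\delta_{i+1}\le3\delta_i+O(\varepsilon)$. Induction therefore gives $\delta_i=O(3^i\varepsilon)$ and $\delta_iG_i<1$ for all $i\le d$, once $m$ exceeds $d$ by a large enough constant.

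If $|f(z_\eta)|\ge1$, the wire for $f$ thus has a signal of the correct sign. Let the two actions of a new state $s$ lead to the two states of that wire, with reward zero.
\end{proof}

\subsection{Soft Policy Iteration}
We return to arbitrary rational MDPs and priors. The following rates are known up to constants \cite{cen,li,liu}.

\begin{lemma}\label{lm:spi}
For every $v$,
\[
\|V^\star-V^{\pi_v}\|\le\frac{\|V^\star-v\|^2}{2\eta(1-\gamma)}.
\]
If $v$ is the value of a policy, then also $\|V^\star-V^{\pi_v}\|\le\gamma\|V^\star-v\|$.
\end{lemma}
\begin{proof}
Let $P_\pi$ be the state transition matrix of $\pi$. Subtracting Bellman equations gives $V^\star-V^\pi=\eta(\mathrm{Id}-\gamma P_\pi)^{-1}D_{\rm KL}(\pi\|\pi^\star)$. With $u=\gamma P(V^\star-v)/\eta$ we have $\pi^\star\propto\pi_ve^u$. Hoeffding's lemma then gives, at each state,
\[
D_{\rm KL}(\pi_v\|\pi^\star)=\log\mathbb E_{\pi_v}e^u-\mathbb E_{\pi_v}u\le\|u\|^2/2.
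\]
If $v$ is the value of a policy, monotonicity gives $v\le\B v\le V^{\pi_v}\le V^\star$, which implies the second bound.
\end{proof}

To turn a rate into an exact answer, we need to know how close to a tie the limit can be. Call each of
\[
\pi^\star(a|s)-\pi^\star(a'|s),\qquad \pi^\star(a|s)-c,\qquad V^\star(s)-c
\]
a \emph{margin}, where the rational number $c$ is counted in $L$.

\begin{lemma}\label{lm:gap}
There is a polynomial $p$ such that every nonzero margin has absolute value at least $2^{-2^{p(L)}}$.
\end{lemma}

Lemma~\ref{lm:small} shows that the double exponential is necessary. A circuit can reach this precision by following SPI.

\begin{lemma}\label{lm:circuit}
In time $\poly(L,m)$ one can construct a circuit over $\{+,-,\times,\div\}$ with input $1$ whose outputs are within $2^{-2^m}$ of the entries of $V^\star$ and $\pi^\star$.
\end{lemma}

The proofs are in Appendices~\ref{app:gap} and~\ref{app:circuit}. Pairing Newton's method with a separation bound is the strategy of \cite{esy} for branching processes, whose solutions are algebraic. Here we also need a transcendence measure, as in \cite{ghm}, and small circuits for $\exp$ and $\log$. The two directions now meet.

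\begin{theorem}\label{thm:main}
\SoftRank{} and \PosSLP{} are equivalent under polynomial-time many-one reductions. More precisely:
\begin{enumerate}
\item[(a)] For every fixed rational $\gamma\in(0,1)$ and $\eta>0$, \PosSLP{} reduces to \SoftRank{} on simple entropy-regularized MDPs.
\item[(b)] Deciding whether a margin is positive reduces to \PosSLP, even when $P,r,\bar\pi,\gamma,\eta$ are all given in binary.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), let the circuit compute the integer $N$. Apply Proposition~\ref{prop:sim} with $I=\{\eta\}$ to the constant $f=2N-1$. We have $|f|\ge1$, and $f>0$ exactly when $N>0$.

For (b), let $q$ be the margin and $\delta=2^{-2^{p(L)}}$, which repeated squaring computes. Lemma~\ref{lm:circuit} gives a circuit of polynomial size for a rational $\hat q$ with $|\hat q-q|<\delta/2$. By Lemma~\ref{lm:gap}, $q>0$ exactly when $\hat q-\delta/2>0$. Remove divisions by keeping a numerator and a denominator at each gate. The product of the numerator and denominator of $\hat q-\delta/2$ is the required instance.
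\end{proof}

Thus the limit can be ranked in polynomial time if and only if $\PosSLP\in\mathrm P$. Our next result shows that, measured in iterations, SPI is the easier route by an exponential factor.

\begin{theorem}\label{thm:sep}
Fix rational $\gamma\in(0,1)$ and $\eta>0$.
\begin{enumerate}
\item[(a)] On every MDP and from every initial policy, all SPI iterates after the first $\poly(L)$ share every strict preference of $\pi^\star$.
\item[(b)] There are deterministic two-action entropy-regularized MDPs with $n$ states and rewards in $\{0,1-\gamma,1\}$, and a state $s$, with the following property. For SQL started at $v_0=0$, the policies $\pi_{v_k}$ and $\pi^\star$ strictly prefer opposite actions at $s$ for all $2\le k\le2^{\Omega(n)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The initial error is at most $2^{\poly(L)}$. By Lemma~\ref{lm:spi} it falls below $\eta(1-\gamma)/4$ in $\poly(L)$ iterations, and below $\eta\,4^{-2^j}$ after $j$ more. Since $|\log(\pi_v/\pi^\star)|\le2\|v-V^\star\|/\eta$, Lemma~\ref{lm:gap} completes the proof.

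(b) Let $X$ be the wire of Lemma~\ref{lm:small}. We set it against a tie that value iteration resolves slowly, a device used in \cite{fh}. Let $y^+$ be absorbing with reward $1-\gamma$. Let $y^-$ pay $1$ under either action and move to the absorbing state of reward $0$. Put $Y=(y^+,y^-)$, and let the actions of $s$ lead to the two states of $X\oplus Y$ with reward zero. There are $O(m)$ states. Under $V^\star$ we have $\sig Y=0$ and $\sig X>0$. As $\circ$ is strictly increasing, $\pi^\star$ prefers action $1$.

Under $v_k$ with $k\ge1$, the signal of $Y$ is $-\gamma^k$. Suppose $X$ lies $\ell$ layers above the bottom. Its signal is zero if $k\le\ell$. Otherwise it is obtained through the same gates from the bottom signal $(1-\gamma^{k-\ell})/(1-\gamma)$, so the proof of Lemma~\ref{lm:small} bounds it by $O(2^{-2^m})$. The entries of $v_k$ differ by at most $1/(1-\gamma)$. On this range both partial derivatives of $\circ$ lie in $[c,1]$ for a constant $c>0$. Hence, under $v_{k+1}$,
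\[
\sig{X\oplus Y}\le O(2^{-2^m})-c\gamma^k.
\]
For large $m$ this is negative for all $1\le k\le c'2^m$, where $c'>0$ is a constant.
\end{proof}

Proposition~\ref{prop:sim} also controls how the limit depends on the temperature. Say that a state has $N$ \emph{reversals} on $I$ if its strictly preferred action alternates along some $N+1$ increasing temperatures in $I$. We use Chebyshev polynomials, in the spirit of the hardness proofs in \cite{plaisted,ps}.

\begin{theorem}\label{thm:temp}
Fix a rational $\gamma\in(0,1)$ and a compact interval $I\subset(0,\infty)$ of positive length. For simple entropy-regularized MDPs:
\begin{enumerate}
\item[(a)] The largest number of reversals on $I$ at a state of an $n$-state MDP is $2^{\Theta(n)}$.
\item[(b)] It is NP-hard to decide whether $\pi^\star(1|s)>\pi^\star(2|s)$ for some $\eta\in I$.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose integers $A,B$ such that $h_0(z)=Az-B$ maps $\{z_\eta:\eta\in I\}$ onto a superset of $[-2,2]$. Put $h_{j+1}=h_j^2-2$. If $h_0=2\cos\theta$, then $h_j=2\cos(2^j\theta)$.

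(a) The polynomial $h_d$ has a program of constant width and depth $d+O(1)$. It takes the values $\pm2$ alternately at $2^d+1$ points $z_\eta$, and $z_\eta$ is monotone in $\eta$. Proposition~\ref{prop:sim} gives $2^d$ reversals with $O(d)$ states.

For the upper bound, write $\gamma=b/D$ in integers, $t=e^{1/\eta}$ and $x_s=e^{V^\star(s)/(D\eta)}$. The Bellman equations become $x_s^D=\sum_at^{r(s,a)}x_{s_a}^b$, where $s_a$ is the successor of $s$ under $a$. The conditions $t>1$, $x_s>0$ and preference for action $1$ each have the form $F>0$ for a polynomial $F$. Replace each by $u^2F=1$ with a new variable $u$. This gives a real algebraic set in $2n+3$ variables, defined in bounded degree. By Milnor's bound \cite{milnor}, equations of degree at most $k$ in $N$ variables define at most $k(2k-1)^{N-1}$ connected components. The temperatures favoring action $1$ are a continuous image of this set, so they form $2^{O(n)}$ intervals.

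(b) Take a 3-CNF formula with $M$ clauses and let $k=8+\lceil\log_2M\rceil$. Assign the polynomial $\ell=h_{ki}$ to variable $i$, and $\ell=-h_{ki}$ to its negation. Then
\[
f=2-\sum_{\text{clauses}}\ \prod_{\ell\text{ in the clause}}(2-\ell)^2
\]
has a circuit of polynomial size.

Suppose the formula is unsatisfiable. For any real $z$, declare variable $i$ true if $h_{ki}(z)>0$. Some clause is false, so its three polynomials are nonpositive and $f(z)\le2-64$.

Suppose instead that there is a satisfying assignment. Put $b_i=0$ for its true variables and $b_i=1$ for the others. Let $\theta=\pi\sum_{i\ge1}b_i2^{-ki}$, and choose $\eta\in I$ with $h_0(z_\eta)=2\cos\theta$. Modulo $2\pi$, the angle $2^{ki}\theta$ is within $2^{1-k}\pi$ of $b_i\pi$. Hence $|2-\ell|\le2^{4-k}$ for true literals, while $|2-\ell|\le4$ for all literals. This gives $f(z_\eta)\ge2-M2^{16-2k}\ge1$. Proposition~\ref{prop:sim} completes the reduction.
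\end{proof}

These results concern exact questions. Polynomially many bits of $V^\star$ and $\pi^\star$ can be computed in polynomial time (Appendix~\ref{app:circuit}), and the margins in our examples are doubly exponentially small. What regularization removes is the possibility of rounding such an approximation to an exact ranking.

The same happens for other regularizers. Let $\Delta(p)$, with $p=\pi(1|s)$, be continuous, concave and symmetric about $1/2$. Suppose it is smooth near $1/2$ with $\Delta''(1/2)<0$. This covers the negative KL divergence to the uniform prior and the Tsallis entropies of positive index. After subtracting a constant from all values,
\[
x\circ y=\max_{0\le p\le1}\bigl\{\gamma px+\gamma(1-p)y+\eta\Delta(p)-\eta\Delta(1/2)\bigr\}.
\]
This operation is monotone. By the inverse function theorem, the maximizer is a smooth, strictly increasing function of $x-y$ near zero. So the right side of Equation~\ref{eq:circ} still applies, with $\psi$ even and smooth near zero and $\kappa=-\gamma^2/(2\eta\Delta''(1/2))>0$. The proofs of Lemmas~\ref{lm:gates} and~\ref{lm:small} are unchanged. So is that of Proposition~\ref{prop:sim} for programs without $z$, on omitting $u_z$. Theorem~\ref{thm:main}(a) therefore holds for every such regularizer.

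\appendix
\section{Proof of Lemma \ref{lm:gates}}\label{app:gates}
Write $x^\pm=\bar x\pm\alpha/2$, $y^\pm=\bar y\pm\beta/2$ and $c=\bar x-\bar y$, so that $|\alpha|,|\beta|,|c|\le\rho$. Equation~\ref{eq:circ} gives
\[
\sig{X\oplus Y}=\frac\gamma2(\alpha+\beta)+\psi(x^+-y^+)-\psi(x^--y^-).
\]
The two arguments of $\psi$ differ by $\alpha-\beta$ and lie in $[-\rho,\rho]$, where $\psi'=O(\rho)$. This proves the first bound.

For the second, put $A_\pm=\psi(c\pm(\alpha+\beta)/2)$ and
\[
H(c,\alpha,\beta)=\frac\gamma2(A_++A_-)+\psi\Bigl(\frac\gamma2(\alpha-\beta)+A_+-A_-\Bigr).
\]
The two states of $X\otimes Y$ have values $\gamma^2(\bar x+\bar y)/2+H(c,\alpha,\pm\beta)$. The signal is therefore $S=H(c,\alpha,\beta)-H(c,\alpha,-\beta)$, which vanishes at $\beta=0$. Since $\psi$ is even, $H(c,-\alpha,-\beta)=H(c,\alpha,\beta)$, so $S$ also vanishes at $\alpha=0$. Consequently
\[
S(c,\alpha,\beta)=\alpha\beta\int_0^1\!\!\int_0^1(\partial_\alpha\partial_\beta S)(c,s\alpha,t\beta)\,ds\,dt.
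\]
The quadratic part of $H$ at the origin is
\[
\gamma\kappa\bigl(c^2+(\alpha+\beta)^2/4\bigr)+\gamma^2\kappa(\alpha-\beta)^2/4.
\]
Hence $\partial_\alpha\partial_\beta S(0)=\gamma\kappa-\gamma^2\kappa=K$, and the integrand is $K+O(\rho)$. All bounds are uniform on the compact set $I$. \qed

\section{Proof of Lemma \ref{lm:gap}}\label{app:gap}
Let $\len F$ be the sum of the absolute values of the coefficients of $F$. We use two published results.

\emph{Quantifier elimination} \cite[Theorem 14.16]{bpr}. Suppose a subset of $\mathbb R^2$ is defined by an existential formula with $n$ quantified variables, in integer polynomials of degree at most $d\ge2$ with $\tau$-bit coefficients. Then it has a quantifier-free description in integer polynomials of degree $d^{O(n)}$ with $\tau d^{O(n)}$-bit coefficients.

\emph{Transcendence measure for $e$} \cite{nw}. There is an absolute constant $C_0$ such that every nonzero $G\in\mathbb Z[T]$ with $\deg G\le d$ and $\len G\le H$, where $d\ge1$ and $H\ge3$, satisfies
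\begin{equation}\label{eq:measure}
|G(e)|\ge\exp\bigl(-C_0d^2(d+\log H)\bigr).
\end{equation}

Divide the rewards by $\eta$ and add a rational constant, adjusting a value threshold accordingly. This changes margins by a factor of at most $2^{\poly(L)}$, so we may assume $\eta=1$ and $r\ge0$. Let $D\le2^{\poly(L)}$ be a common denominator of $c$ and of all the numbers $r(s,a)$ and $\gamma P(s'|s,a)$. Consider the polynomial system
\begin{equation}\label{eq:system}
x_s^D=\sum_aM_{sa},
\qquad
M_{sa}=\bar\pi(a|s)\,t^{Dr(s,a)}\prod_{s'}x_{s'}^{D\gamma P(s'|s,a)}.
\end{equation}
Under the substitution $x_s=e^{v(s)/D}$, this is the soft Bellman equation with rewards $(D\log t)r$. It therefore has exactly one positive solution for each $t>0$. At $t_0=e^{1/D}$ that solution is $x_s=e^{V^\star(s)/D}$.

According to the type of the margin $q$, define $g(t)$ by evaluating
\[
(M_{sa}-M_{sa'})/x_s^D,\qquad M_{sa}/x_s^D-c,\qquad\text{or}\qquad x_s^Dt^{-Dc}-1
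\]
at the positive solution. Then $g_0=g(t_0)$ equals $q$, $q$ or $e^q-1$, respectively. It suffices to bound $|g_0|$ from below when $0<|g_0|\le1$.

After clearing denominators, Equation~\ref{eq:system} defines the graph of $g$ by an existential formula with $|\mathcal S|$ quantified variables, degree $2^{\poly(L)}$ and $\poly(L)$-bit coefficients. Eliminate the quantifiers. Some nonzero polynomial $F$ in the resulting description vanishes at $(t_0,g_0)$. Otherwise all signs would be locally constant, and the graph would contain an open set. Both $\deg F$ and $\log\len F$ are at most $2^{\poly(L)}$. Since $g_0\ne0$, we may divide $F$ by a power of its second variable and assume that $F_0(t)=F(t,0)$ is not the zero polynomial.

Put $\Lambda=e^{\deg F}\len F$. As $1\le t_0\le e$,
\[
|F_0(t_0)|=|F(t_0,0)-F(t_0,g_0)|\le\Lambda|g_0|.
\]
The product $\prod_{\zeta^D=1}F_0(\zeta t)$ is symmetric in the $D$th roots of unity and invariant under $t\mapsto\zeta t$. It therefore equals $G(t^D)$ for a nonzero integer polynomial $G$, with $\deg G\le\deg F$ and $\len G\le(\len F)^D$. Each factor has modulus at most $\Lambda$ at $t_0$, so
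\[
|G(e)|\le\Lambda^D|g_0|.
\]
Equation~\ref{eq:measure} now gives $\log(1/|g_0|)\le2^{\poly(L)}$. \qed

\section{Proof of Lemma \ref{lm:circuit}}\label{app:circuit}
Rescale so that $\eta=1$. Increasing $m$ by $\poly(L)$ absorbs the rescaling. We find a rational starting point, build circuits for $\log$ and $\exp$, and then run SPI.

\paragraph{Starting point.}
Choose an integer $U\le2^{\poly(L)}$ with $\|\B0\|\le(1-\gamma)U$, so that $\|V^\star\|\le U$. Put $R=U+2/(1-\gamma)$ and
\[
\mathcal K=\{v:\|v\|\le R+1,\ v\ge\B v\}.
\]
This set is convex, and each of its points dominates $V^\star$. The map $v\mapsto v-\B v$ is $2$-Lipschitz, and it increases by $(1-\gamma)\delta\mathbf1$ when $\delta\mathbf1$ is added to $v$. Hence $\mathcal K$ contains the unit ball around $R\mathbf1$.

Call a point \emph{$\delta$-deep} if the Euclidean $\delta$-ball around it lies in $\mathcal K$. A weak membership test must certify either that $v$ is within $\delta$ of $\mathcal K$ or that $v$ is not $\delta$-deep. Put $\delta'=\delta/|\mathcal S|$. If $\|v\|>R+1-\delta'$, the second answer is valid. Otherwise estimate $\min_s(v-\B v)(s)$ within $(1-\gamma)\delta'/2$. This takes polynomial time after subtracting the largest exponent in each sum. A nonnegative estimate certifies $v+\delta'\mathbf1\in\mathcal K$, and a negative one certifies $v-\delta'\mathbf1\notin\mathcal K$.

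Given such a test and inner and outer balls, the ellipsoid method performs weak linear optimization \cite[Section 4.3]{gls}. In time $\poly(L,\log(1/\delta))$ it returns a rational $v_0$ within $\delta$ of $\mathcal K$ such that $\sum_sv_0(s)\le\sum_sv(s)+\delta$ for every $\delta$-deep $v$. For $\delta\le1$, the point $V^\star+2\delta\mathbf1/(1-\gamma)$ is $\delta$-deep. Since also $v_0\ge V^\star-\delta\mathbf1$,
\[
\|v_0-V^\star\|\le3|\mathcal S|\delta/(1-\gamma).
\]
Choose $\delta$ to make this at most $(1-\gamma)/4$. The vector $v_0$ has $\poly(L)$ bits, so it has a circuit of polynomial size.

\paragraph{Logarithm.}
We compute $\log x$ on $[1/2,2]$ with error $O(h)$, where $h=2^{-2^n}$, using $\poly(n)$ gates. This is the arithmetic-geometric mean method \cite{brent,newman}, arranged to avoid branching. We take $n$ larger than an absolute constant. The classical estimate we need is
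\[
\frac{\pi}{2\AGM(1,k)}=\log\frac4k+O(k)\qquad(k\downarrow0);
\]
see \cite[Chapter 7]{bb}. For $J(x)=1/(2\AGM(1,h^2/x))$ it gives $J(x)-J(1)=\pi^{-1}\log x+O(h^2)$, and hence
\[
\frac{h\,(J(x)-J(1))}{J(1+h)-J(1)}=\log x+O(h).
\]
This remains true if $J$ is evaluated with absolute error $O(h^2)$. Since $J=O(2^n)$, relative error $O(nh^3)$ is enough.

The definition of the mean gives
\[
J(x)=\frac12\prod_{j\ge0}\frac2{1+k_j},
\qquad k_0=\frac{h^2}x,\qquad k_{j+1}=\frac{2\sqrt{k_j}}{1+k_j}.
\]
By induction, $k_0^{2^{-j}}\le k_j\le\min\{1,4k_0^{2^{-j}}\}$. Thus $\sqrt{k_j}$ is within a constant factor of $2^{-2^{n-j}}$ for $j\le n$, and of $1$ for $j>n$. These guesses are available by repeated squaring. Starting from them, $O(n)$ steps of Heron's iteration $u\mapsto(u+k_j/u)/2$ give each square root with relative error $h^3$.

The recursion for $k_j$ is $\frac12$-Lipschitz in logarithmic coordinates, so all computed $k_j$ have relative error $O(h^3)$. Finally, $k_{n+1}\ge1/4$ and $1-k_{j+1}\le(1-k_j)^2$. Truncating the product after $2n+O(1)$ factors therefore costs a factor $1+O(h^3)$, and the total relative error is $O(nh^3)$.

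\paragraph{Exponential.}
Let $|y|\le2^n$ and $y'=y/2^{n+2}$. Let $\widehat\log$ be a logarithm circuit with error $\tau$. Starting from $u_0=1$, iterate
\[
u_{j+1}=u_j\bigl(1+y'-\widehat\log\,u_j\bigr).
\]
The errors $e_j=y'-\log u_j$ satisfy $|e_0|\le1/4$ and $|e_{j+1}|\le(|e_j|+\tau)^2+\tau$, because $|w-\log(1+w)|\le w^2$ for $|w|\le1/2$. For small $\tau$, all $u_j$ thus stay in $[1/2,2]$. Take $\tau=O(2^{-2^{n+1}})$. After $n+1$ steps the error is $O(\tau)$. Squaring $n+2$ times then gives $e^y$ with relative error $O(2^n\tau)=O(2^{-2^n})$.

\paragraph{Soft policy iteration.}
An exact SPI step can be written as
\begin{equation}\label{eq:newton}
V^{\pi_v}=v+(\mathrm{Id}-\gamma P_{\pi_v})^{-1}(\B v-v).
\end{equation}
Suppose $\|v-V^\star\|\le(1-\gamma)/4$. Take $n=m+\poly(L)$ large enough that $|Q_v(s,a)-v(s)|\le2^n$ for all such $v$, and put $h=2^{-2^n}$. Compute each number $\bar\pi(a|s)e^{Q_v(s,a)-v(s)}$ with relative error $O(h)$. Their sum over $a$ is $e^{(\B v-v)(s)}(1+O(h))$, which lies in $[1/2,2]$. Its logarithm gives $(\B v-v)(s)$ within $O(h)$. Normalizing the same numbers gives a policy $\hat\pi$ within $O(h)$ of $\pi_v$ in $\ell_1$ at each state.

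The matrix $\mathrm{Id}-\gamma P_{\hat\pi}$ is strictly diagonally dominant, so Gaussian elimination inverts it without pivoting. Its inverse has norm at most $1/(1-\gamma)$. The circuit therefore evaluates Equation~\ref{eq:newton} with error $O(h/(1-\gamma)^2)$.

Let $v_k$ be the computed iterates and $\epsilon_k=\|v_k-V^\star\|/(1-\gamma)$. By Lemma~\ref{lm:spi},
\[
\epsilon_0\le\frac14,\qquad \epsilon_{k+1}\le\frac{\epsilon_k^2}2+O\Bigl(\frac h{(1-\gamma)^3}\Bigr).
\]
Our choice $n=m+\poly(L)$ can make the last term at most $\frac12\,4^{-2^{m+1}}$. Induction then gives $\epsilon_k\le4^{-2^k}$ for $k\le m+1$, which also keeps every iterate in the assumed neighborhood. Output $v_{m+1}$ and its computed policy $\hat\pi$. Both have the required accuracy, since $|\log(\pi_v/\pi^\star)|\le2\|v-V^\star\|$. The circuit has $\poly(L,m)$ gates and never divides by zero. \qed

\end{document}
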